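# Lower Bounds for Choosing Among Arbitrary Density Estimators: ISE Is Harder to Match Than MISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $M$ arbitrary density estimators are computed from one sample, and that the same sample must be used to combine them or to select one. We compare two benchmarks, the smallest Integrated Squared Error (ISE) and the smallest Mean Integrated Squared Error (MISE). The density lies in a Hölder class of order $s$ on $[0,1]$ and is bounded away from zero. Put $\lambda=\min(1,n^{-1/(4s+2)}\log M)$. Relative to the minimax risk, the worst-case excess error of the best combination is of order $\lambda$ for MISE, but at least of order $\lambda^{2/3}$ for ISE. A similar separation holds for selection. At a fixed sample size our upper bound for ISE is $\lambda^{1/2}$, so the exact exponent remains open. When the sample size is uniformly distributed over a sufficiently long range, whose length may be $o(n)$, we find the exact order: the relative price for ISE is the square root of that for MISE.

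*key words:* aggregation, density estimation, estimator selection, loss and risk, oracle inequalities, rates of convergence.

*Subject Classification:* Primary 62G07; secondary 62C20, 62B15.

## 1. Introduction

A statistician with a sample $X_1,\ldots,X_n$ from an unknown density $f$ usually has several estimates $\hat f_1,\ldots,\hat f_M$ available, and only that sample with which to judge them. Write
$$\Delta(g,f)=\|g-f\|^2=\int(g-f)^2$$
for the Integrated Squared Error. The final estimate may be held to either of two standards,
$$O_{\rm ISE}(f)=E_f\min_j\Delta(\hat f_j,f),\qquad O_{\rm MISE}(f)=\min_jE_f\,\Delta(\hat f_j,f).$$
The first is attained by an oracle who picks the best candidate sample by sample. The second is attained by an oracle who picks the candidate that is best on average.

Hall and Marron (1988, 1991) compared the two for kernel estimators that differ only in bandwidth. They bounded the relative excess error from below by $n^{-1/5}$ for ISE and by $n^{-1}$ for MISE. Since the second rate is attainable for smooth densities, they recommended MISE as the benchmark. Best constants were found by Hall and Johnstone (1992) and by Fan and Marron (1992). See Jones (1991) and Grund, Hall and Marron (1994) for the surrounding debate.

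That evidence concerns a one-parameter family of linear estimators. Moreover, the unavoidable excess ISE is only of order $n^{-1}$ in absolute terms, which is already the price of combining two nonrandom candidates. Later work on aggregation gives little reason to expect a larger difference. For candidates independent of the data, the optimal price is $(\log M)/n$ for either benchmark; see Yang (2000), Tsybakov (2003) and Bellec (2017). For affine estimators of a normal mean, computed from the same data, Bellec (2018) attains this order against the smallest realized loss. His result extends work of Le and Barron's type on the smallest risk, namely Leung and Barron (2006) and Dalalyan and Salmon (2012). Arbitrary candidates are allowed by Baraud (2011) and by Baraud, Giraud and Huet (2014), but with leading constants above one and with terms measuring the distance from prescribed models. We know of no earlier result in which the two benchmarks have different worst-case prices for unrestricted candidates.

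In this paper they are shown to differ by a power of $n$. For twice differentiable densities and two candidates, the relative price of combination is $n^{-1/10}$ for MISE and at least $n^{-1/15}$ for ISE. The reason is that the MISE oracle's index carries $\log M$ units of information about a question fixed in advance. The ISE oracle's index can instead answer whichever question the sample has almost settled. We construct a problem with many separate questions, each worth a large amount of squared error. There are so many that, with probability bounded away from zero, one of them is almost settled.

Section 2 treats a fixed sample size, and gives an example for normal means. There the upper and lower bounds for ISE do not meet. Section 3 allows the sample size to be random, and the bounds meet once its range is long enough. Proofs are collected in Section 4.

Several tools are borrowed. The information in one additional observation was studied by Le Cam (1974), and we bound it by the shuffling device of Axelrod et al. (2020, 2022). Our use of the chain rule for entropy follows Yang and Barron (1999). The lower bound rests on the fact, familiar in coding theory, that a random code of length $D$ becomes decodable across a range of about $D^{1/2}$ units of information (Polyanskiy, Poor and Verdú 2010). A division of $N$ coordinates into $N^{1/3}$ blocks of size $N^{2/3}$ was used, for a different problem, by Karp, Upfal and Wigderson (1988).

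## 2. Bounds for a Fixed Sample Size

### 2.1 Introduction and Summary

Fix $s,B>0$, and let $\ell$ be the largest integer less than $s$. Let $\mathcal F$ be the class of densities on $[0,1]$ satisfying
$$\tfrac12\le f\le2,\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le B|x-y|^{s-\ell}.\tag{2.1.1}$$
For $M\ge2$ define
$$N=n^{1/(2s+1)},\qquad r=N/n,\qquad L=\log M,\qquad \lambda=\min(1,L/N^{1/2}).$$
Thus $r$ is the order of the minimax MISE over $\mathcal F$. The letters $c,C,p,n_0$ denote positive constants depending only on $s$ and $B$.

An *estimator* is any measurable function of the data with values in $L^2[0,1]$ and finite MISE. For $*$ equal to ISE or MISE, the price of combining $M$ candidates is
$$A_*=\sup_{\hat f_1,\ldots,\hat f_M}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \{E_f\Delta(\tilde f,f)-O_*(f)\}.$$
The estimator $\tilde f$ is unrestricted. It may use the class $\mathcal F$, and it may evaluate the candidates on any real or artificial data. Lower bounds therefore cover every form of cross-validation, resampling and plug-in.

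A *selector* $\hat\jmath$ is a function of the data, possibly randomized, with values in $\{1,\ldots,M\}$. The cost of a wrong selection depends on how far apart the candidates are, so for selectors we assume that
$$\|\hat f_i-\hat f_j\|\le\rho\quad\text{for all }i,j\text{ and all samples}.\tag{2.1.2}$$
The price of selection, $S_*(\rho)$, is defined like $A_*$, with the candidates restricted by (2.1.2) and with $\tilde f=\hat f_{\hat\jmath}$.

Section 2.2 gives the bounds for ISE, and Section 2.3 the bounds for MISE with which they are to be compared. Section 2.4 carries the lower bound over to normal means.

### 2.2 Bounds for the ISE Benchmark

The main assertions of this section are the left-hand inequalities below.

**Theorem 2.2:** *For the class (2.1.1), and for all $n\ge n_0$, $M\ge2$ and $\rho>0$,*
$$c\,r\lambda^{2/3}\le A_{\rm ISE}\le C\,r\lambda^{1/2},\tag{2.2.1}$$
$$c\,\rho r^{1/2}\lambda^{1/3}\le S_{\rm ISE}(\rho)\le C\,\rho r^{1/2}\lambda^{1/4}.\tag{2.2.2}$$

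*Remark 2.2.1:* The ISE oracle can be matched to within $o(r)$, for every choice of candidates, if and only if $\log M=o(N^{1/2})$. The same is true of selection when $\rho=r^{1/2}$.

*Remark 2.2.2:* The candidates in the lower bound are perturbations of a Bayes estimator, built for the purpose. The upper bounds come from a minimax theorem and do not provide practical algorithms. The theorem describes what can be guaranteed without structural assumptions on the candidates.

*Remark 2.2.3:* We do not know the correct exponent in (2.2.1). The gap does not affect the comparison with MISE.

### 2.3 Bounds for the MISE Benchmark

**Theorem 2.3:** *Under the conditions of Theorem 2.2,*
$$c\,r\lambda\le A_{\rm MISE}\le C\,r\lambda,\qquad S_{\rm MISE}(\rho)\le C\,\rho r^{1/2}\lambda^{1/2}.$$

Consequently
$$A_{\rm ISE}\ge c\lambda^{-1/3}A_{\rm MISE},\qquad S_{\rm ISE}(\rho)\ge c\lambda^{-1/6}S_{\rm MISE}(\rho).$$
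Both factors diverge throughout the range $\log M=o(N^{1/2})$.

*Remark 2.3.1:* For $s=2$, fixed $M$ and $\rho=r^{1/2}$, the prices divided by $r=n^{-4/5}$ have the following orders.

| | MISE | ISE |
|---|---|---|
| combination | $n^{-1/10}$ | between $n^{-1/15}$ and $n^{-1/20}$ |
| selection | at most $n^{-1/20}$ | between $n^{-1/30}$ and $n^{-1/40}$ |

### 2.4 Example: Normal Means

Let $Y$ be $N(\xi,I_d)$, and write $|\cdot|$ for the Euclidean norm. For affine candidates whose linear parts have operator norm at most one, Theorem 2.1 of Bellec (2018) provides an estimator with
$$E|\tilde\xi-\xi|^2\le E\min_j|\hat\xi_j-\xi|^2+60\log M.$$
Without linearity the remainder must grow with the dimension, at least as fast as $d^{2/3}$.

**Theorem 2.4:** *There are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$ and $M\ge2$ there are estimators $\hat\xi_1,\ldots,\hat\xi_M$ such that every estimator $\tilde\xi$ satisfies*
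$$\sup_{\xi\in[-1,1]^d}\Big\{E_\xi|\tilde\xi-\xi|^2-E_\xi\min_j|\hat\xi_j-\xi|^2\Big\}\ge c\min\{d,(d\log M)^{2/3}\}.$$

## 3. Bounds for a Random Sample Size

### 3.1 Introduction and Summary

Now let the sample size $\nu$ be uniform on $\{n,\ldots,n+w-1\}$, where $1\le w\le n$, and independent of the sequence $X_1,X_2,\ldots$. The data are $\mathcal X=(\nu,X_1,\ldots,X_\nu)$. All the definitions of Section 2.1 are retained, and every expectation includes $\nu$. In particular the MISE oracle uses one index for all values of $\nu$. Put
$$\lambda_w=\min\Big(1,\frac{L}{N^{1/2}+rw}\Big),\qquad \epsilon=\min(\lambda^{2/3},\lambda_w^{1/2}).$$

Section 3.2 gives bounds for every $w$, and these determine both prices of combination when $w$ is large enough. Section 3.3 gives a lower bound in probability, for candidates that all attain the minimax rate.

### 3.2 Exact Rates

**Theorem 3.2:** *For the class (2.1.1), and for all $n\ge n_0$, $1\le w\le n$, $M\ge2$ and $\rho>0$,*
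$$c\,r\epsilon\le A_{\rm ISE}\le C\,r\lambda_w^{1/2},\qquad c\,\rho(r\epsilon)^{1/2}\le S_{\rm ISE}(\rho)\le C\,\rho r^{1/2}\lambda_w^{1/4},\tag{3.2.1}$$
$$c\,r\lambda_w\le A_{\rm MISE}\le C\,r\lambda_w,\qquad S_{\rm MISE}(\rho)\le C\,\rho(r\lambda_w)^{1/2}.\tag{3.2.2}$$
*In particular, if $w\ge n(N\log M)^{-1/3}$, then*
$$\frac{A_{\rm ISE}}r\asymp\Big(\frac{A_{\rm MISE}}r\Big)^{1/2}\asymp\lambda_w^{1/2},\qquad S_{\rm ISE}(\rho)\asymp\rho r^{1/2}\lambda_w^{1/4}.\tag{3.2.3}$$

*Remark 3.2.1:* The condition on $w$ gives $L/(rw)\le(L/N^{1/2})^{4/3}$. Hence $\epsilon=\lambda_w^{1/2}$, and (3.2.3) follows from the preceding displays. Theorems 2.2 and 2.3 are the case $w=1$, because $\lambda/2\le\lambda_1\le\lambda$.

*Remark 3.2.2:* Take $s=2$ and $M$ fixed. If $w\asymp n^{14/15}$, so that $\nu/n\to1$, the relative price for ISE is exactly of order $n^{-1/15}$. If $w=n$, the relative prices are $n^{-1/10}$ for ISE and $n^{-1/5}$ for MISE.

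*Remark 3.2.3:* When $w=n$ and $\log M\le N$, the theorem gives
$$A_{\rm MISE}\asymp\frac{\log M}n,\qquad A_{\rm ISE}\asymp\frac{(N\log M)^{1/2}}n.$$
Here the MISE price is the familiar one for nonrandom candidates. The whole additional cost of using the data twice falls on the ISE benchmark.

### 3.3 Bounds in Probability

**Theorem 3.3:** *Under the conditions of Theorem 3.2 there are candidates with $\sup_{f\in\mathcal F}E_f\Delta(\hat f_j,f)\le Cr$ for each $j$, such that every selector satisfies*
$$\sup_{f\in\mathcal F}P_f\Big\{\Delta(\hat f_{\hat\jmath},f)-\min_j\Delta(\hat f_j,f)\ge c\,r\epsilon^{1/2},\ \ \min_j\Delta(\hat f_j,f)\le Cr\Big\}\ge p.$$

*Remark 3.3.1:* For $s=2$, $M=2$ and $w=1$, the relative excess ISE is at least $cn^{-1/30}$ with probability at least $p$. The corresponding bound of Hall and Marron for bandwidths is $n^{-1/5}$.

*Remark 3.3.2:* In the same case, the ISE of at least one of the two candidates cannot be estimated with mean absolute error $o(rn^{-1/30})$ uniformly over $\mathcal F$. Otherwise, selecting the candidate with the smaller estimated ISE would contradict the theorem.

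## 4. Proofs

By Remark 3.2.1 it suffices to prove (3.2.1), (3.2.2) and Theorems 2.4 and 3.3.

### 4.1 Proof of the Upper Bounds in Theorem 3.2

*Reduction to a Bayes problem.* Let $f$ have a finitely supported prior on $\mathcal F$, and let $Z$ be the oracle's index, with ties broken by a fixed rule. For MISE, $Z$ is a function of $f$. For ISE it is a function of $(f,\mathcal X)$. Put
$$\bar f=E(f\mid\mathcal X),\qquad\bar f^Z=E(f\mid\mathcal X,Z),\qquad G=E\|\bar f^Z-\bar f\|^2.$$
Since $\hat f_Z$ is a function of $(\mathcal X,Z)$,
$$E\,O_*(f)=E\|\hat f_Z-f\|^2\ge E\|\bar f^Z-f\|^2=E\|\bar f-f\|^2-G.$$
So the average excess error of $\bar f$ is at most $G$. If (2.1.2) holds and $\hat\jmath$ minimizes $\|\hat f_j-\bar f\|$, then the average excess error of $\hat\jmath$ is
$$E\{\|\hat f_{\hat\jmath}-\bar f\|^2-\|\hat f_Z-\bar f\|^2\}+2E\langle\bar f^Z-\bar f,\hat f_Z-\hat f_{\hat\jmath}\rangle\le2\rho G^{1/2}.$$

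We pass to the worst case by the minimax theorem of K. Fan (1953). It allows infimum and supremum to be exchanged for a real function that is convex and lower semicontinuous on a compact convex set in the first variable, and concave on a convex set in the second. Here the second variable is the finitely supported prior.

To check the conditions, let $P_0$ be the law of $\mathcal X$ under the uniform density. Each $P_f$ has a density with respect to $P_0$ that is bounded above and away from zero. Estimators with values in $[\frac12,2]$ form a weakly compact convex subset of $L^2(P_0\otimes dx)$. On this set each risk is convex and norm continuous, hence weakly lower semicontinuous. Randomized selectors form a weak-$*$ compact convex subset of $L^\infty(P_0)^M$, on which each risk is linear and weak-$*$ continuous.

It is therefore enough to show, for every such prior, that
$$G\le Cr\lambda_w\ \text{ for MISE},\qquad G\le Cr\lambda_w^{1/2}\ \text{ for ISE}.\tag{4.1.1}$$

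*A pilot estimator.* Write $X^i=(X_1,\ldots,X_i)$. There is a density $g_i$, computed from $X^i$, with
$$\sup_{f\in\mathcal F}E_f\|g_i-f\|^4\le Ci^{-4s/(2s+1)}.\tag{4.1.2}$$
Indeed, take the orthogonal series estimator on piecewise polynomials of degree $\ell$ over $m=\lceil i^{1/(2s+1)}\rceil$ equal cells. Its bias is $O(m^{-s})$. Its random part is an average of $i$ independent centred terms of squared norm $O(m)$, and so has fourth moment $O(m^2/i^2)$. Now project onto the convex set of densities with values in $[\frac12,2]$, which does not increase the error.

Put $\bar f_i=E(f\mid X^i)$ and $R_i=E\|\bar f_i-f\|^2$. Jensen's inequality gives $E\|\bar f_i-g_i\|^4\le E\|f-g_i\|^4$. Hence
$$E\|\bar f_i-f\|^4\le Cr^2\quad(i\ge n),\qquad G\le R_n\le Cr.\tag{4.1.3}$$

Below, $H$ denotes Shannon entropy.

**LEMMA 1.** *Let $\delta=r/N^{1/2}$. For $i\ge n\ge2$ we have $R_i-R_{i+1}\le C\delta r$. If $Z$ is a function of $f$ with at most $M$ values, then also*
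$$H(Z\mid X^i)-H(Z\mid X^{i+1})\le C\delta L.$$

PROOF. Let $a=\lfloor i/2\rfloor$ and $b=i+1-a$. Draw a point from $g_a$, and insert it at a uniformly chosen one of the $b$ places in the list $X_{a+1},\ldots,X_i$. Together with $X^a$ this gives a sequence $\tilde X$ of length $i+1$. Given $f$, its likelihood ratio with respect to $X^{i+1}$ is
$$b^{-1}\sum_{l=a+1}^{i+1}g_a(x_l)/f(x_l).$$
Under the law of $X^{i+1}$ this ratio has mean one and variance at most $2b^{-1}E_f\|g_a-f\|^2\le Cr/n=C\delta^2$. By the Cauchy–Schwarz inequality, every square integrable $\Psi$ satisfies
$$E\Psi(f,\tilde X)\le E\Psi(f,X^{i+1})+C\delta\{E\Psi(f,X^{i+1})^2\}^{1/2}.\tag{4.1.4}$$

First take $\Psi(f,x)=\|\bar f_{i+1}(x)-f\|^2$. The left side of (4.1.4) is at least $R_i$, because $\tilde X$ is a randomized function of $X^i$. The first claim now follows from (4.1.3).

Next take $\Psi(f,x)=-\log\pi(Z\mid x)$, where $\pi(\cdot\mid x)$ is the law of $Z$ given $X^{i+1}=x$. The left side of (4.1.4) is at least $H(Z\mid\tilde X)\ge H(Z\mid X^i)$, and the first term on the right is $H(Z\mid X^{i+1})$. Finally $P\{\pi(Z\mid X^{i+1})<e^{-y}/M\}\le e^{-y}$ for $y\ge0$, so $(E\Psi^2)^{1/2}\le L+\sqrt2\le4L$. ∎

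**LEMMA 2.** *Let $Z$ be a function of $(f,X^i)$ with finitely many values, and put $G_i(Z)=E\|E(f\mid X^i,Z)-\bar f_i\|^2$. Then*
$$G_i(Z)\le4\{H(Z\mid X^i)-H(Z\mid X^{i+1})\}.$$

PROOF. The functions $E(f\mid X^i,Z)$ and $\bar f_i$ are the conditional densities of $X_{i+1}$ given $(X^i,Z)$ and given $X^i$. Their expected Kullback–Leibler divergence is the conditional mutual information of $Z$ and $X_{i+1}$ given $X^i$, which is the quantity in braces. Now integrate the inequality
$$x\log(x/y)-x+y\ge(x-y)^2/4,\qquad 0<x,y\le2.\qquad∎$$

*The case of MISE.* Here $G=w^{-1}\sum_{i=n}^{n+w-1}G_i(Z)$. Lemma 2 and telescoping give $G\le4L/w$. Lemmas 1 and 2 give $G\le C\delta L$. These bounds and (4.1.3) prove the first part of (4.1.1).

*The case of ISE.* Let $Z_j$ be the oracle's index when $\nu=j$, so that $G=w^{-1}\sum_{j=n}^{n+w-1}G_j(Z_j)$. Fix an integer $b\ge1$. By Lemma 2,
$$\sum_{i=j}^{j+b-1}G_i(Z_j)\le4L,$$
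so some $i$ in this range has $G_i(Z_j)\le4L/b$. Additional data cannot increase a Bayes risk, so for this $i$,
$$G_j(Z_j)\le R_j-E\|E(f\mid X^i,Z_j)-f\|^2=R_j-R_i+G_i(Z_j)\le R_j-R_{j+b}+4L/b.$$

The average of $R_j-R_{j+b}$ over $j$ is at most $bR_n/w$ by telescoping, and at most $Cb\delta r$ by Lemma 1. With $K=N^{1/2}+rw$, we obtain
$$G\le Cbr^2/K+4L/b.$$
Take $b=\lceil(LK)^{1/2}/r\rceil$, noting that $(LK)^{1/2}/r\ge(\log2)^{1/2}$. Then $G\le Cr(L/K)^{1/2}$. With (4.1.3), this completes the proof of (4.1.1).

### 4.2 Construction of the Priors

Consider any experiment with data $\mathcal X$ and parameter $\theta=(\theta_1,\ldots,\theta_k)$, where each block $\theta_i$ lies in $\{-1,1\}^D$. Assume that, under the uniform prior, the blocks are conditionally independent given $\mathcal X$. Denote their posterior laws by $p_i(\cdot)$, and put
$$\iota_i=-\log p_i(\theta_i),\qquad\mu_i=\sum_tt\,p_i(t).$$
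Assume also that there are $a\ge0$ and $J\ge L$ such that, under the uniform prior,
$$P\{a+L\le\iota_i\le a+J,\ \ |\mu_i|\le D^{1/2}/2\}\ge\tfrac12,\qquad i=1,\ldots,k.\tag{4.2.1}$$

**LEMMA 3.** *Under these assumptions the following hold, with an absolute constant $c>0$. In each case $\bar\theta$ is the posterior mean under the stated prior.*

*(i) If $k\ge J/L$, there are a prior and unit vectors $u_1(\mathcal X),\ldots,u_M(\mathcal X)$, each supported on one block, such that*
$$E\max_j\langle\theta-\bar\theta,u_j\rangle\ge cD^{1/2}.$$

*(ii) If $k=1$, there are a prior and a function $Z$ of $\theta$, with at most $M$ values, such that*
$$E|E(\theta\mid\mathcal X,Z)-\bar\theta|^2\ge cDL/J.$$

PROOF. We attach a random weight to each possible value of each block, and fix the weights at the end.

*The weights.* Let $V$ be uniform on $[a,a+J]$, and put $\alpha=(2-Ee^{-V})^{-1}\in[\frac12,1]$. Let $Q^*$ be the law of a variable that equals $e^V$ with probability $\alpha$, and $\frac12$ otherwise. Since $\alpha Ee^{-V}+2(1-\alpha)=1$, the measure $Q(dx)=x^{-1}Q^*(dx)$ is a probability law with mean one.

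Draw $\theta$ uniformly. Given $\theta$, draw $\mathcal X$ from the experiment. Independently of $\mathcal X$, draw independent weights $\omega_i(t)$, with law $Q^*$ if $t=\theta_i$ and law $Q$ otherwise. The likelihood of $\omega$ with respect to the product of the laws $Q$ is $\prod_i\omega_i(\theta_i)$. Given $(\mathcal X,\omega)$, the blocks are therefore independent, and block $i$ has law $q_i(\cdot)/W_i$, where
$$q_i(t)=p_i(t)\omega_i(t),\qquad W_i=\sum_tq_i(t).$$
Write $\bar\theta_i$ for the mean of this law.

*Contenders.* Call the pair $(i,t)$ a *contender* if
$$\omega_i(t)\ge1,\qquad M^{-1}\le q_i(t)\le1,\qquad W_i\le5,\qquad|\mu_i|\le D^{1/2}/2.$$
This property is determined by $(\mathcal X,\omega)$. A contender has posterior probability at least $1/(5M)$.

A contender is also far from the posterior mean. All weights are at least $\frac12$, so in its block $q_i/W_i\ge p_i/10$. Thus $\bar\theta_i=\frac1{10}\mu_i+\frac9{10}v$ for some $v\in[-1,1]^D$, and $|\bar\theta_i|\le\frac{19}{20}D^{1/2}$. Hence
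$$|t-\bar\theta_i|\ge D^{1/2}/20\quad\text{for every contender }(i,t).\tag{4.2.2}$$

Let $E_i$ be the event that $(i,\theta_i)$ is a contender, and put $\tau=L/J$. The $k$ weights $\omega_i(\theta_i)$ are independent with law $Q^*$, given $\theta$, $\mathcal X$ and all other weights. On $E_i$, the weight $\omega_i(\theta_i)$ is not at the atom $\frac12$, and its logarithm lies in $[\iota_i-L,\iota_i]$. Therefore
$$P(E_i)\le\tau,\qquad P(E_i\cap E_j)\le\tau^2\quad(i\ne j).\tag{4.2.3}$$

For a bound in the other direction, condition on a value of $(\theta,\mathcal X)$ in the event of (4.2.1). Then $[\iota_i-L,\iota_i]\subset[a,a+J]$, so $\log\omega_i(\theta_i)$ falls in this interval with probability $\alpha\tau\ge\tau/2$. Independently, $W_i-q_i(\theta_i)$ has mean at most one, and so is at most $4$ with probability at least $\frac34$. Together these two events imply $E_i$. Thus
$$P(E_i)\ge3\tau/16\ge\tau/6.\tag{4.2.4}$$

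*Proof of (i).* Let $U$ be the number of events $E_i$ that occur. By (4.2.3), (4.2.4) and $k\tau\ge1$,
$$P(U\ge1)\ge\frac{(EU)^2}{EU^2}\ge\frac{(k\tau/6)^2}{k\tau+k^2\tau^2}\ge\frac1{72}.$$

List the first $M-1$ contenders in some fixed order, or all of them if there are fewer. Let $\sigma$ be the sum of the posterior probabilities of the listed pairs. Either all contenders are listed, and $\sigma=E(U\mid\mathcal X,\omega)$, or else $\sigma\ge(M-1)/(5M)\ge\frac1{10}$. In both cases
$$\sigma\ge\tfrac1{10}P(U\ge1\mid\mathcal X,\omega).$$

The events $\theta_i=t$ are disjoint within a block, and conditionally independent between blocks. So the conditional probability that some listed pair $(i,t)$ has $t=\theta_i$ is at least
$$1-e^{-\sigma}\ge\tfrac12\min(\sigma,1)\ge\tfrac1{20}P(U\ge1\mid\mathcal X,\omega).$$
The unconditional probability is at least $1/1440$.

If $(i,t)$ is the $j$th listed pair, let $u_j$ be the unit vector in block $i$ in the direction of $t-\bar\theta_i$. Fill any remaining places up to $M-1$ with a fixed coordinate vector, and set $u_M=-u_1$. Then $\max_j\langle\theta-\bar\theta,u_j\rangle$ is never negative. By (4.2.2), it is at least $D^{1/2}/20$ whenever a listed pair is correct. Its expectation is therefore at least $cD^{1/2}$.

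Fix a value of $\omega$ at which the conditional expectation is at least this large. Since $\mathcal X$ and $\omega$ are independent given $\theta$, conditioning on $\omega$ changes only the prior. This proves (i).

*Proof of (ii).* Independently of everything else, give each $t$ an independent uniform string of ten digits from $\{1,\ldots,M\}$. Let $\bar\theta^{(j)}$ be the conditional mean of $\theta$ given $\mathcal X$, $\omega$, the table of strings, and the first $j$ digits of the string of $\theta$.

Condition on a value of $(\theta,\mathcal X,\omega)$ in $E_1$, and average over the table. After all ten digits are revealed, the posterior probability of the wrong values has expectation at most
$$M^{-10}W_1/q_1(\theta)\le5M^{-9}<1/100.$$
So $|\bar\theta^{(10)}-\theta|$ has conditional mean at most $D^{1/2}/50$. By (4.2.2) and (4.2.4),
$$E|\bar\theta^{(10)}-\bar\theta^{(0)}|^2\ge cD\tau.$$
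Martingale increments are orthogonal, so some $j$ has $E|\bar\theta^{(j+1)}-\bar\theta^{(j)}|^2\ge cD\tau/10$. Fix values of $\omega$, the table and the first $j$ digits at which this bound holds conditionally. These determine the prior, and we take $Z$ to be digit $j+1$. ∎

### 4.3 Proof of the Lower Bounds in Theorem 3.2

*The alternatives.* Let $\psi$ be a nonzero smooth function with compact support in $(0,1)$, such that $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. With $m=\lceil N\rceil$, put
$$\gamma_v(x)=\kappa m^{-s}\psi(mx-v+1),\qquad v=1,\ldots,m.$$
Suppose that $kD\le m$, and write $\theta(v)$ for the $v$th of the $kD$ coordinates of $\theta$. Define
$$f_\theta=1+\sum_{v\le kD}\theta(v)\gamma_v.$$
Fix $\kappa\le1/10$, depending only on $s$ and $B$, so small that every $f_\theta$ lies in $\mathcal F$. The $\gamma_v$ are orthogonal with $\|\gamma_v\|^2\asymp1/n$, and each of the $m$ cells has probability $1/m$ under every $f_\theta$.

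*Verification of (4.2.1).* The likelihood factorizes over cells, so under the uniform prior the coordinates are conditionally independent. The log odds in favour of the true value of $\theta(v)$ are
$$T_v=\sum_{l\le\nu}y_v(X_l),\qquad y_v=\log\frac{1+\theta(v)\gamma_v}{1-\theta(v)\gamma_v}.$$
With $\phi(x)=\log(1+e^{-x})$, and with sums over block $i$,
$$\iota_i=\sum_v\phi(T_v),\qquad|\mu_i|^2=\sum_v\tanh^2(T_v/2)\le\tfrac14\sum_vT_v^2.$$

We have $|y_v|\le3|\gamma_v|$. By antisymmetry, $\int y_v=0$, and the law of $y_v(X_1)$ depends on neither $\theta$ nor $v$. Hence
$$0\le Ey_v(X_1)\le3\kappa^2/n,\qquad Ey_v(X_1)^2\le9\kappa^2/n.$$
Since $\nu\le2n$, this gives $ET_v^2\le20\kappa^2$. By Markov's inequality, $P(|\mu_i|^2>D/4)\le20\kappa^2\le\frac14$.

Let $h_j=E\{\phi(T_v)\mid\nu=j\}$. The function $\phi$ is convex and decreasing, with $|\phi'|\le1$ and $\phi''\le\frac14$. Jensen's inequality and Taylor's theorem give
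$$h_j\ge\phi(6\kappa^2)\ge\tfrac12,\qquad|h_{j+1}-h_j|\le(3+\tfrac98)\kappa^2/n\le1/n.$$
Deleting $X_l$ changes $\iota_i$ by at most $\sum_v|y_v(X_l)|$, and at most one term of this sum is nonzero. The Efron–Stein inequality therefore gives
$$\operatorname{var}(\iota_i\mid\theta,\nu)\le18\kappa^2D\le D/4.$$
By Chebyshev's inequality, $|\iota_i-Dh_\nu|\le D^{1/2}$ with probability at least $\frac34$.

Define $K(x)=x^{1/2}+xw/n$, and suppose that
$$D\ge16,\qquad L\le K(D)/8.\tag{4.3.1}$$
Then, with probability at least $\frac12$,
$$|\mu_i|\le D^{1/2}/2,\qquad|\iota_i-Dh_n|\le K(D),\qquad\iota_i\ge D/2-D^{1/2}\ge D/4\ge L.$$
So (4.2.1) holds with $a=\max\{0,Dh_n-K(D)-L\}$ and $J=3K(D)$.

*Choice of the block length.* Note that $K(N)=N^{1/2}+rw$. We may assume that $L\le c_0K(N)$, where $c_0=6/192^2$. Otherwise replace $M$ by $\lfloor e^{c_0K(N)}\rfloor$ and repeat candidates. For $n\ge n_0$ this number is at least $2$, and the resulting $\lambda$ and $\lambda_w$ are at least $c_0/2$.

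Let $D$ be the largest integer with $DK(D)\le NL/6$. Then $D<N$. Since $xK(x)\le2x^2$ for $x\ge1$, we have $D\ge16$ for $n\ge n_0$. Maximality gives
$$DK(D)\ge NL/24.\tag{4.3.2}$$
Also $DK(D)\ge(D/N)^2NK(N)$, so $D\le N/192$. With (4.3.2) this yields $K(D)\ge8L$, which proves (4.3.1).

Take $k=\lfloor N/D\rfloor$. Then $k\ge N/(2D)\ge3K(D)/L=J/L$, so Lemma 3(i) applies. Finally, (4.3.2) shows that $D^{3/2}\ge NL/48$ or $D^2w/n\ge NL/48$. In either case
$$D/n\ge c\,r\epsilon.$$

*The case of ISE.* The map $\theta\mapsto f_\theta$ is affine and multiplies distances by $\|\gamma_1\|$. Lemma 3(i) therefore supplies a prior on $\mathcal F$, with posterior mean $\bar f$, and data-dependent functions $u_1,\ldots,u_M$ of unit norm, such that
$$\Gamma\equiv E\max_j\langle f-\bar f,u_j\rangle\ge cD^{1/2}\|\gamma_1\|\ge c(r\epsilon)^{1/2}.\tag{4.3.3}$$
Take the candidates
$$\hat f_j=\bar f+\tfrac12\rho u_j.\tag{4.3.4}$$
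They satisfy (2.1.2), and
$$\Delta(\hat f_j,f)=\|f-\bar f\|^2+\tfrac14\rho^2-\rho\langle f-\bar f,u_j\rangle.$$

Every selector has $E\langle f-\bar f,u_{\hat\jmath}\rangle=0$, so its average excess error is exactly $\rho\Gamma$. Thus $S_{\rm ISE}(\rho)\ge\rho\Gamma$.

Every estimator has average risk at least $E\|f-\bar f\|^2$, so its average excess error is at least $\rho\Gamma-\rho^2/4$. The choice $\rho=2\Gamma$ gives $A_{\rm ISE}\ge\Gamma^2$. This proves the lower bounds in (3.2.1).

*The case of MISE.* Take instead $k=1$ and $D=m$, which also satisfy (4.3.1). Lemma 3(ii) gives a prior and a function $Z$ of $f$ with
$$E\|E(f\mid\mathcal X,Z)-\bar f\|^2\ge c\,r\lambda_w.$$
Use the candidates $\hat f_z=E(f\mid\mathcal X,Z=z)$, with $\hat f_z=1$ if $P(Z=z)=0$. Since $Z$ depends only on $f$,
$$E\,O_{\rm MISE}(f)\le E\|\hat f_Z-f\|^2\le E\|\bar f-f\|^2-c\,r\lambda_w.$$
No estimator has average risk below $E\|\bar f-f\|^2$. This completes the proof of Theorem 3.2.

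### 4.4 Proof of Theorem 2.4

Let $\xi(v)=\kappa\theta(v)$ for $v\le kD$, where $\kappa=1/10$, and let the other coordinates vanish. Under the uniform prior the posterior is a product. The log odds $T_v=2\kappa\theta(v)Y(v)$ are independent $N(2\kappa^2,4\kappa^2)$ variables, so
$$ET_v^2\le20\kappa^2,\qquad E\phi(T_v)\ge\tfrac12,\qquad\operatorname{var}(\iota_i)\le4\kappa^2D\le D/4.$$
These are the bounds used to verify (4.2.1) in Section 4.3. That verification and the choice of block length now apply with $N=d$ and $K(x)=x^{1/2}$, and they give $D\ge c\min\{d,(dL)^{2/3}\}$. Lemma 3(i) gives $\Gamma\ge c\kappa D^{1/2}$. The candidates (4.3.4), with $\rho=2\Gamma$, force an average excess error of at least $\Gamma^2$. This proves the theorem.

### 4.5 Proof of Theorem 3.3

Use the prior of (4.3.3) and the candidates (4.3.4), with $\rho=r^{1/2}$. All the alternatives and all the candidates lie within $Cr^{1/2}$ of the uniform density. Under the prior, therefore, every $\Delta(\hat f_j,f)$ is at most $Cr$.

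Each $u_j$ is supported on one block, so the excess ISE of any selector lies between $0$ and $4\rho D^{1/2}\|\gamma_1\|$. Its mean is $\rho\Gamma$, which by (4.3.3) is at least a fixed fraction of this upper limit. It therefore exceeds $\rho\Gamma/2\ge cr\epsilon^{1/2}$ with probability at least $2p$, for some constant $p>0$.

It remains to make the candidates accurate over the whole of $\mathcal F$. Let $\Omega$ be the event $\|g_n-1\|>C_1r^{1/2}$, with $g_n$ as in (4.1.2), and on $\Omega$ replace every candidate by $g_n$. By Markov's inequality we can fix $C_1$ so that $P(\Omega)\le p$ under each alternative. The modified candidates are always within $Cr^{1/2}$ of $g_n$, so their MISE is at most $Cr$ throughout $\mathcal F$. They agree with the original candidates outside $\Omega$. The event in the theorem thus has probability at least $p$ under the prior, and hence under at least one $f\in\mathcal F$. This completes the proof.
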